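# Consistent Critics Can Make a Team Play Any Game

Claude

*Autonomous unpublished manuscript*

Working Paper

**Abstract.** This paper studies independent actor-critic batch learners in finite common-interest Markov games with positive transition probabilities. Each critic is tabular, fitted on recent data, and consistent. Its backup puts weight $\omega$ on the best action and weight $1-\omega$ on the agent's current policy, so that $\omega=1$ is fitted Q-iteration. For greedy and projected gradient actors with suitable polynomial schedules, I show that learning reaches equilibrium in every such game if and only if $\omega=0$.

The failure for $\omega>0$ is universal. Every finite general-sum Markov game embeds in a larger common-interest game, with discount factor near one, in which the learners perceive the general-sum payoffs forever, up to an arbitrarily small error. The same game has a starting state at which every equilibrium is nearly optimal, but learning takes the team from nearly the best payoff to nearly the worst. These statements hold with probability approaching one as the first policy update is postponed. They hold from an open set of initial policies, which can include the uniform policy when $\omega=1$. They also hold for multiplicative weights actors.

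**Keywords.** Multi-Agent Reinforcement Learning, Batch Reinforcement Learning, Team Games, Universality.

## 1. Introduction

This paper asks what independent reinforcement learners do when they all receive the same reward and each of them estimates her value function correctly.

Possnig (2023) shows that correct estimation is possible even though the other agents keep changing. A critic fitted on a batch of recent observations, short relative to the inverse policy stepsize, tracks a population target determined by the current policy profile. The leading application there combines a critic for the optimal action-value function $Q^*$ with a greedy or gradient actor. That result is meant as the first step in a long-run analysis, and it does not say where the policies go.

The natural place to expect a good answer is a common-interest game, or *team game*. Interests are aligned, critics are consistent, and each actor moves toward an action that is optimal against her teammates' current policies.

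I show that common interest places no general restriction on such learners. Take any $n$-player general-sum Markov game $G$. There is a team game containing the states of $G$ in which, for all time, each agent's critic reports approximately her own values in $G$, regardless of the common reward paid at those states. The team game also has states at which the learners earn almost nothing, although a single agent could secure almost the maximal payoff. One game works for a whole class of actors, which may differ across agents and depend on history.

The result does not need the full optimism of $Q^*$. It is enough that the critic expects its owner to play greedily with some probability $\omega>0$, however small. At $\omega=0$ the same actors converge to equilibrium.

The mechanism is procrastination. Each agent owns a task that takes many consecutive steps and comes in many variants. Her own critic values the task as if she would finish it. Her teammates' critics are fitted on what she actually does. If the best variant keeps changing, she never learns to finish any variant, and they value the task at almost zero. A transition into her task then acts as a *private* reward. Private rewards can drive an oscillator, and the oscillator can keep changing the best variant. The main work is to show that this loop sustains itself forever.

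Existing convergence results for teams avoid this combination of critic and actor. Monderer and Shapley (1996) treat games without states, and Perolat, Piot, and Pietquin (2018) treat multistage games without cycles. Leonardos et al. (2022), Fox et al. (2022), and Maheshwari et al. (2022) evaluate the current policy, which is the case $\omega=0$. Baudin and Laraki (2022) and Donmez, Arslantas, and Sayin (2026) gradually adjust continuation values toward the payoff of current play. Arslan and Yüksel (2017) do use $Q^*$, but their agents replace an entire policy at once. Closest to the mechanism here, Sayin, Parise, and Ozdaglar (2022) observe that privately maximized continuation values need not preserve a game's payoff structure. They show that the discrepancy vanishes in zero-sum games when values are updated slowly, and Sayin, Zhang, and Ozdaglar (2022) obtain convergence in teams with a single controller. Here the discrepancy persists and can be prescribed.

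On the negative side, Shapley (1964) and Andrade, Frongillo, and Piliouras (2021) show that learning in general-sum games can cycle or be arbitrarily complex. Schoenmakers, Flesch, and Thuijsman (2007) give a stochastic game in which fictitious play fails. I know of no earlier embedding of general-sum learning into teams.

Several ingredients have precedents. Efroni et al. (2018) show that a small step toward a multi-step greedy policy can lower a single agent's value. Hofbauer and Sandholm (2011) use cycling best replies to keep a dominated strategy alive. O'Donoghue and Rabin (2001) show that additional options can make a naive agent procrastinate. The oscillator is a negative feedback ring of the kind studied by Glass and Pasternack (1978).

Section 2 sets up the model and states the main theorem. Section 3 applies it to standard actors, and Section 4 concludes. The appendix contains the proofs.

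## 2. Universality

There are $n\ge2$ agents, a finite state space $S$, finite action sets $A^i(s)$, rewards $u^i(s,\mathbf a)$, transition probabilities $P(s'\mid s,\mathbf a)$, and a discount factor $\delta<1$. A policy $\rho^i$ assigns a mixed action to each state. A profile $\rho$ is an *equilibrium* if each $\rho^i$ is optimal against $\rho^{-i}$ from every state. In a team game all $u^i$ coincide, and $V(s;\rho)$ denotes the common expected discounted sum of rewards.

**Assumption 1.** *All transition probabilities are positive.*

**Definition 1.** *For $\omega\in[0,1]$, agent $i$'s population critic at $\rho$ is the solution $Q^i(\cdot\,;\rho)$, $U^i(\cdot\,;\rho)$ of*

$$
\begin{aligned}
Q^i(s,a)&=\mathbb E\big[u^i+\delta U^i(s')\mid s,a,\rho^{-i}\big],\\
U^i(s)&=\omega\max_a Q^i(s,a)+(1-\omega)\sum_a\rho^i(a\mid s)\,Q^i(s,a).
\end{aligned}\tag{1}
$$

The system is a $\delta$-contraction. Its solution is therefore unique, and Lipschitz in $\rho$, the rewards and the transitions. For $\omega=1$ it is $Q^*$ against $\rho^{-i}$, and for $\omega=0$ it evaluates $\rho$. In general, $U^i$ is the best value available to an agent who may override $\rho^i$ with probability $\omega$ in each period. It never exceeds her best-reply value.

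In period $t$, agent $i$ plays uniformly with probability $e_t$ and according to $\rho^i_t$ otherwise, independently of the others. She observes the state, her own action and her reward. Her *batch critic* $\hat Q^i_t$ solves (1) at $\rho^i_t$, with the expectation replaced by the sample average over visits to $(s,a)$ in the last $K_t$ periods. This is the fixed point of tabular least-squares fitted iteration (cf. Ernst, Geurts, and Wehenkel (2005)). If some pair has not been visited, set $\hat Q^i_t=0$. Policies stay at their initial values until a period $t_0$, when updating begins.

**Assumption 2.** *The stepsizes, batch sizes and exploration rates are $\alpha_t=t^{-\kappa_1}$, $K_t=\lceil t^{\kappa_2}\rceil$ and $e_t=t^{-\kappa_3}$, where*

$$\min\{\kappa_3,\ \kappa_2/2-\kappa_3,\ \kappa_1-\kappa_2\}>1-\kappa_1\ge0 .$$

An example is $(\kappa_1,\kappa_2,\kappa_3)=(1,\tfrac12,\tfrac18)$. Assumption 2 implies the Robbins–Monro conditions and the condition $K_t\alpha_{t-K_t}\to0$ of Possnig (2023).

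The actors need not have any particular functional form. At a given state, let $\hat D$ be the difference between the largest and smallest entries of $\hat Q^i_t(s,\cdot)$. Let

$$\hat R=\max_a\hat Q^i_t(s,a)-\rho^i_t(s)\cdot\hat Q^i_t(s,\cdot)$$

be the estimated gain from playing greedily.

**Assumption 3.** *There are $\gamma\ge0$ and $\lambda\ge1$ such that for all $i$, $s$ and $t\ge t_0$, with the convention $0^0=1$,*

$$\|\rho^i_{t+1}(s)-\rho^i_t(s)\|_\infty\le\lambda\alpha_t\hat D^{\gamma},\qquad \big(\rho^i_{t+1}(s)-\rho^i_t(s)\big)\cdot\hat Q^i_t(s,\cdot)\ge\alpha_t\hat R^{\gamma+1}/\lambda .$$

Thus steps are small, and each step collects part of the estimated gain. Greedy actors have $\gamma=0$ and projected gradient actors have $\gamma=1$.

The first result is a tabular form of the consistency theorem in Possnig (2023), with summable error probabilities.

**Lemma 1.** *Under Assumptions 1–3, there are deterministic sequences $\zeta_t\to0$ and $\phi_t$, independent of $t_0$, with $\sum_t\alpha_t\zeta_t<\infty$ and $\sum_t\phi_t<\infty$, such that*

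$$\mathbf P\Big(\max_i\|\hat Q^i_t-Q^i(\cdot\,;\rho_t)\|_\infty>\zeta_t\Big)\le\phi_t .$$

Without optimism, the familiar potential argument applies (cf. Maheshwari et al. (2022)).

**Proposition 1.** *Let $\omega=0$ and impose Assumptions 1–3. In every team game, $\rho_t$ converges almost surely to the set of equilibria.*

Now let $G$ be any finite $n$-player Markov game, with states $S_G$, discount factor $\beta<1$ and rewards $u^1,\dots,u^n$. Let $u^0$ be one more reward function on $G$, unrelated to the others. After adding constants and rescaling, we may assume

$$0\le u^0\le\min_{i\ge1}u^i,\qquad \sum_{i\ge1}u^i\le(1-\beta)/2 .\tag{2}$$

Write $Q^i_G$ for agent $i$'s population critic in $G$, and $V^0_G$ for the expected discounted sum of $u^0$ in $G$. Both depend only on play in $S_G$.

**Theorem 1.** *Fix $\omega\in(0,1]$, $\gamma\ge0$, $\lambda\ge1$, $\varepsilon\in(0,\tfrac12)$, a compact interval $I\subset(0,\omega^{2\gamma+1})$, and $G,u^0$ satisfying (2). For every $\delta$ close enough to one, there is an $n$-player team game $H$ with discount factor $\delta$ that has the following properties.*

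*It satisfies Assumption 1 and all its values lie in $[0,1]$. Its states include $S_G$, with the same actions as in $G$, further states $s_0,z_1,\dots,z_n$, and a further set $B$ of states at which one agent chooses between actions $0$ and $1$.*

*Take any fully mixed initial profile that gives action $1$ a probability in $I$ at each state of $B$, and any learners satisfying Assumptions 2 and 3 with constants $\gamma,\lambda$. Then, with probability tending to one as $t_0\to\infty$:*

*(a) For all $t\ge t_0$, all $i$, all $s\in S_G$ and all $a\in A^i(s)$,*

$$|\hat Q^i_t(s,a)-Q^i_G(s,a;\rho_t)|\le\varepsilon,\qquad |V(s;\rho_t)-V^0_G(s;\rho_t)|\le\varepsilon .$$

*(b) For all $t\ge t_0$ and all $i$, $V(z_i;\rho_t)\le\varepsilon$ while $U^i(z_i;\rho_t)\ge1-\varepsilon$.*

*(c) $\limsup_t V(s_0;\rho_t)\le\varepsilon$, although agent 1 has a safe action at $s_0$ that secures $1-\varepsilon$ whatever else is played.*

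Part (a) says that the agents are paid according to $u^0$, while their actors receive the inputs they would receive in $G$. Part (b) says that at every date, each agent has a state from which she could gain $1-2\varepsilon$ by deviating alone. This is nearly the entire payoff range.

In part (c), the initial probability of the safe action can be arbitrarily close to one. The team then begins with a payoff of at least $1-2\varepsilon$ and learns its way down to at most $\varepsilon$. Every equilibrium pays at least $1-\varepsilon$ from $s_0$, so by Proposition 1 learners with $\omega=0$ obtain that much in the limit.

For $\omega=1$, the interval $I$ can be any compact subinterval of $(0,1)$, so the uniform initial policy is covered.

## 3. Applications

The two actors considered in Possnig (2023) have the following finite-action forms. The *greedy actor* is

$$\rho^i_{t+1}(s)=\rho^i_t(s)+\alpha_t\big(b^i_t(s)-\rho^i_t(s)\big),\tag{3}$$

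where $b^i_t(s)$ is a point mass on a maximizer of $\hat Q^i_t(s,\cdot)$. The *projected gradient actor* is

$$\rho^i_{t+1}(s)=\mathrm{Proj}\big(\rho^i_t(s)+\alpha_t\hat Q^i_t(s,\cdot)\big),\tag{4}$$

where Proj is Euclidean projection onto the simplex.

**Corollary 1.** *Fix $n\ge2$ and $\omega\in[0,1]$, impose Assumption 2, and let all agents use (3) or all agents use (4). The following are equivalent:*

*(i) In every team game satisfying Assumption 1, from every initial profile and for all large $t_0$, $\rho_t$ converges almost surely to the set of equilibria.*

*(ii) $\omega=0$.*

Multiplying stepsizes by agent-specific or state-specific factors, bounded above and away from zero, only changes $\lambda$. Theorem 1 therefore also covers heterogeneous learning rates, with a game that depends on the bounds.

With (3), $\omega=1$ and $\alpha_t=1/t$, each policy is a state-by-state average of the initial policy and past estimated best replies. This is fictitious play in stationary behavior strategies. The proof of Theorem 1 uses only that critic errors are small, so it applies to exact best replies too. The theorem of Monderer and Shapley (1996) thus fails for this form of fictitious play in Markov teams. More specifically, if $G$ is any normal-form game, such as that of Shapley (1964), then by (a) the team performs fictitious play of $G$ at one of its states, with $2\varepsilon$-best replies.

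The *multiplicative weights actor*, which is the update used by natural policy gradient, is

$$\rho^i_{t+1}(a\mid s)\propto\rho^i_t(a\mid s)\exp\big(\alpha_t\hat Q^i_t(s,a)\big).\tag{5}$$

It violates Assumption 3, because it is slow to revive an action of small probability. The same construction nevertheless applies.

**Theorem 2.** *Theorem 1 with $(\gamma,\lambda)=(1,2)$ remains true if Assumption 3 is replaced by the requirement that all agents use (5).*

## 4. Conclusion

Batch estimation lets a critic track a moving target, but the actor must still catch up with what the critic assumes about it. If the critic credits its owner with improvements she has not yet made, teammates can disagree permanently about a common payoff. That disagreement can reproduce the incentives of any general-sum game. Within the family (1), only the critic that evaluates the current policy is free of this problem.

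The games constructed here are large and have discount factors close to one. For small $\omega$, the initial policies must also put small probability on certain actions. I have not determined how small such games can be, or whether the initial policy can be uniform for every $\omega>0$.

## References

Andrade, G. P., R. Frongillo, and G. Piliouras (2021). "Learning in matrix games can be arbitrarily complex". In: *Conference on Learning Theory*.

Arslan, G. and S. Yüksel (2017). "Decentralized Q-learning for stochastic teams and games". In: *IEEE Transactions on Automatic Control* 62.4.

Baudin, L. and R. Laraki (2022). "Best-response dynamics and fictitious play in identical-interest and zero-sum stochastic games". arXiv:2111.04317.

Donmez, A. S., Y. Arslantas, and M. O. Sayin (2026). "Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games". arXiv:2602.00606.

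Efroni, Y., G. Dalal, B. Scherrer, and S. Mannor (2018). "Multiple-step greedy policies in approximate and online reinforcement learning". In: *Advances in Neural Information Processing Systems*.

Ernst, D., P. Geurts, and L. Wehenkel (2005). "Tree-based batch mode reinforcement learning". In: *Journal of Machine Learning Research* 6.

Fox, R., S. McAleer, W. Overman, and I. Panageas (2022). "Independent natural policy gradient always converges in Markov potential games". In: *International Conference on Artificial Intelligence and Statistics*.

Glass, L. and J. S. Pasternack (1978). "Stable oscillations in mathematical models of biological control systems". In: *Journal of Mathematical Biology* 6.

Hofbauer, J. and W. H. Sandholm (2011). "Survival of dominated strategies under evolutionary dynamics". In: *Theoretical Economics* 6.3.

Leonardos, S., W. Overman, I. Panageas, and G. Piliouras (2022). "Global convergence of multi-agent policy gradient in Markov potential games". In: *International Conference on Learning Representations*.

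Maheshwari, C., M. Wu, D. Pai, and S. Sastry (2022). "Independent and decentralized learning in Markov potential games". arXiv:2205.14590.

Monderer, D. and L. S. Shapley (1996). "Fictitious play property for games with identical interests". In: *Journal of Economic Theory* 68.1.

O'Donoghue, T. and M. Rabin (2001). "Choice and procrastination". In: *Quarterly Journal of Economics* 116.1.

Perolat, J., B. Piot, and O. Pietquin (2018). "Actor-critic fictitious play in simultaneous move multistage games". In: *International Conference on Artificial Intelligence and Statistics*.

Possnig, C. (2023). "Consistency of multi-agent batch reinforcement learning". Working paper, University of British Columbia.

Sayin, M. O., F. Parise, and A. Ozdaglar (2022). "Fictitious play in zero-sum stochastic games". In: *SIAM Journal on Control and Optimization* 60.4.

Sayin, M. O., K. Zhang, and A. Ozdaglar (2022). "Fictitious play in Markov games with single controller". In: *ACM Conference on Economics and Computation*.

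Schoenmakers, G., J. Flesch, and F. Thuijsman (2007). "Fictitious play in stochastic games". In: *Mathematical Methods of Operations Research* 66.

Shapley, L. S. (1964). "Some topics in two-person games". In: *Advances in Game Theory*. Princeton University Press.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Constants $C$ in this proof and the next may depend on the game. Batch critics are bounded, so $\|\rho_{t+1}-\rho_t\|\le C\alpha_t$. Nothing else about the actors is used here.

Fix $i,s,a$ and let $\iota_k=\mathbf 1\{s_k=s,\ a^i_k=a\}$. Given the states and actions through period $k-1$, the probability that $\iota_k=1$ is at least $e_k/C$, by Assumption 1. By the Azuma–Hoeffding inequality, the batch at $t$ contains at least $K_te_t/C-\sqrt{K_t}\log t$ visits to $(s,a)$, except with probability at most $C\exp(-(\log t)^2/C)$. Since $\kappa_2>2\kappa_3$, this is at least $K_te_t/(2C)$ for large $t$.

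Let $\tilde\rho_k$ be the period-$k$ profile including exploration. The variables

$$\iota_k\big(\mathbf 1\{s_{k+1}=s'\}-P(s'\mid s,a,\tilde\rho_k^{-i})\big)$$

are bounded martingale differences, and so are their analogues for rewards. Their batch sums are at most $\sqrt{K_t}\log t$ in absolute value, with exceptional probabilities of the same form. Within the batch, $\|\tilde\rho_k-\rho_t\|\le C(e_t+K_t\alpha_t)$.

Thus, outside events of summable probability, the empirical rewards and transitions differ from those induced by $\rho_t^{-i}$ by at most

$$C\big(t^{\kappa_3-\kappa_2/2}\log t+t^{-\kappa_3}+t^{\kappa_2-\kappa_1}\big).$$

The solution of (1) is Lipschitz in these data, so $\zeta_t$ can be taken of the same form. Assumption 2 gives $\zeta_t\to0$ and $\sum\alpha_t\zeta_t<\infty$. ∎

### A.2. Proof of Proposition 1

For $\omega=0$ we have $U^i=V$. Define

$$F(\rho)=\sum_{i,s}\big(\max_aQ^i(s,a;\rho)-V(s;\rho)\big)^{\gamma+1}.$$

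This function is nonnegative and Lipschitz. By the one-step deviation principle, its zeros are the equilibria.

The map $V$ is smooth in $\rho$. Its derivative at $\rho_t$ in the direction $\rho_{t+1}-\rho_t$ is $(\mathrm{Id}-\delta P_{\rho_t})^{-1}\chi_t$, where

$$\chi_t(s)=\sum_i\big(\rho^i_{t+1}(s)-\rho^i_t(s)\big)\cdot Q^i(s,\cdot\,;\rho_t).$$

The inverse matrix dominates the identity entrywise and has row sums $1/(1-\delta)$. By Lemma 1, the Borel–Cantelli lemma and Assumption 3, almost surely for all large $t$,

$$\sum_s\big(V(s;\rho_{t+1})-V(s;\rho_t)\big)\ge\alpha_tF(\rho_t)/\lambda-C\alpha_t\zeta_t-C\alpha_t^2 .$$

Since $V$ is bounded, $\sum\alpha_tF(\rho_t)<\infty$, and so $\liminf F(\rho_t)=0$. Also $|F(\rho_{t+1})-F(\rho_t)|\le C\alpha_t$. For any $x>0$, each late passage of $F(\rho_t)$ from below $x$ to above $2x$ therefore adds a fixed positive amount to the convergent sum. Hence $F(\rho_t)\to0$. ∎

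### A.3. Proof of Theorem 1

We build a team game $H_0$ with an absorbing state, and obtain $H$ from it by a small perturbation.

**Constants.** The following do not depend on $\delta$. Put $c=1/(2n)$, $b=c^2/8$, and

$$\psi(x,q)=q^{\gamma+1}(bx/2)^\gamma/\lambda .$$

Choose $h\in(0,\tfrac16]$ with $I\subset[3h,1-3h]$, and set

$$
\begin{gathered}
\xi=\frac{h^{\gamma+2}}{4\cdot8^\gamma\lambda^2},\qquad v=\psi(\xi,h),\qquad T=\frac h{4\lambda},\\
r=\min\Big\{\frac12,\ \frac T2\,\psi\Big(\frac{vT}4,\frac12\Big)\Big\},\qquad T_0=\min\Big\{\frac T4,\frac r{4\lambda}\Big\},\qquad \xi'=\frac{vT_0}3,\\
\sigma=\min\{v,\ \psi(\xi',r/2)\},\qquad \eta=\min\{\varepsilon/8,\ b\xi/2,\ b\xi'/2\}.
\end{gathered}
$$

Let $N\ge4$ be even with $2Tv(N-2)\ge h$. Let $\pi=\max I$, and choose $\pi<\bar\pi<\nu<\omega^{2\gamma+1}$.

The remaining quantities depend on $\delta$:

$$\ell=1-\delta,\qquad m=\lfloor\log\ell/\log\nu\rfloor,\qquad \Delta=(m+4)\,\ell\,\omega^{-m-1}.$$

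Since $\nu^{m+1}<\ell\le\nu^m$, as $\delta\to1$ we have

$$\bar\pi^m/\ell\to0,\qquad m\Delta\to0,\qquad \Delta^{\gamma+1/2}/\ell^\gamma\to0.\tag{6}$$

For the last limit, the square of the ratio is $\ell\,[(m+4)\omega^{-m-1}]^{2\gamma+1}$, and $\nu<\omega^{2\gamma+1}$. Throughout, $\delta$ is close enough to one that $\delta\ge(1+\beta)/2$, $\bar\pi^m\le\eta\ell$ and $\Delta\le\eta/4$. Note that $\ell\le\Delta$.

**The game.** Transitions are described by *weights* $w(s'\mid s,\mathbf a)=\delta P(s'\mid s,\mathbf a)$. Unassigned probability goes to an absorbing state. Rewards not mentioned are zero. A *token of size $x$ for agent $j$* means weight $x$ on $z_j$. A state is *owned* by an agent if she alone has a choice there. At a two-action state, $p_s$ is the probability of action $1$, and $d_s=Q^i(s,1)-Q^i(s,0)$ is the advantage of action $1$ for the owner $i$.

*The target game.* At $s\in S_G$, the action profile $\mathbf a$ pays $u^0(s,\mathbf a)$. It puts weight $\beta P_G(s'\mid s,\mathbf a)$ on each $s'\in S_G$, and carries a token of size $u^j(s,\mathbf a)-u^0(s,\mathbf a)$ for each $j$.

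*The clock.* Each clock state has one owner and two actions. Action $1$ carries a token of size $c$ for each agent other than the owner. For a clock state $s'$ and $\theta\in[0,1]$, the *copy* $s'[\theta]$ is a state without choices whose weights are

$$\theta\,w(\cdot\mid s',1)+(1-\theta)\,w(\cdot\mid s',0).$$

A clock state *watches $s'$ at level $\theta$* if, in addition to the tokens, its action $1$ puts weight $c/4$ on $s'$ and its action $0$ puts weight $c/4$ on $s'[\theta]$. It *watches in reverse* if these two weights are interchanged. There are two kinds of clock states.

- The *ring states* $1,\dots,N$. Agent 1 owns the odd ones and agent 2 the even ones. State $k\ge2$ watches $k-1$ at level $2h$. State $1$ watches $N$ in reverse at level $2h$.
- The *followers*. For each ring state $k$ and each $\theta\in\{0,\xi',2\xi',\dots\}\cap[0,1]$, one follower watches $k$ at level $\theta$. It is owned by whichever of agents 1 and 2 does not own $k$.

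Let $\mathcal C$ consist of the clock states, the copies used above, and $z_1,\dots,z_n$. Its size $M$ does not depend on $\delta$.

*The locks.* Choose a finite set of *goals* $g\in[0,1]^{\mathcal C}$ such that every point of this cube is within Euclidean distance $\sqrt\Delta$ of a goal. Each agent $i$ owns a separate *lock*, consisting of $z_i$ and states $(g,k)$ for each goal $g$ and $1\le k\le m$.

At $z_i$ she picks a goal $g$ and moves to $(g,1)$. At $(g,k)$, action $0$ returns to $z_i$. For $k<m$, action $1$ advances to $(g,k+1)$. All these moves have weight $\delta$. Action $1$ at $(g,m)$ *exits*. It pays

$$1-\frac\eta2-\frac{\eta|g|^2}{4M}$$

and puts weight $\eta g_s/(2M)$ on each $s\in\mathcal C$.

*The starting state.* At $s_0$, agent 1 either takes the safe action, which pays $1-\varepsilon/2$ and leads to absorption, or moves to $z_1$ with weight $\delta$.

Let $B$ consist of the clock states and the states $(g,k)$ of all locks. The total weight of every action is at most $\delta$, so $H_0$ is well defined. Rewards are nonnegative, and reward plus total weight is at most one. Hence all values $Q^i,U^i,V$ lie in $[0,1]$.

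Until the last step of the proof, these symbols refer to $H_0$. Write $Y^i=(U^i(s))_{s\in\mathcal C}$. Agent $i$ values the exit at goal $g$ of her own lock at

$$\Pi_g=1-\frac\eta2+\frac{\eta}{4M}\big(|Y^i|^2-|Y^i-g|^2\big)\ge1-\frac{3\eta}4 .$$

With $\Pi^*=\max_g\Pi_g$, the choice of goals gives

$$\Pi^*-\Pi_g\ge\frac\eta{4M}\big(|Y^i-g|^2-\Delta\big).\tag{7}$$

Call a profile *closed* if $\prod_{k=1}^mp_{(g,k)}\le\bar\pi^m$ for every goal of every lock.

**Lemma 2.** *At a closed profile the following hold.*

*(i) $U^i(z_i)\ge1-\eta$, while $V(z_i)\le\eta$ and $U^j(z_i)\le\eta$ for $j\ne i$.*

*(ii) In each lock, $d_{(g,k)}\le\Delta-\ell$ and $d_{(g,m)}\le\Pi_g-\Pi^*+\Delta-\ell$. If $\Pi_g\le\Pi^*-\Delta$, then $d_{(g,k)}\le-\ell/2$ for every $k$.*

*(iii) If $s$ watches $s'$ at level $\theta$, then $|d_s-b'(p_{s'}-\theta)|\le\eta/2$ for some $b'\in[b,3b]$. For a reverse watch, replace $b'$ by $-b'$.*

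*(iv) If $\rho$ and $\tilde\rho$ are both closed and agent $i$ does not own the clock state $s$, then $|p_s-\tilde p_s|\le8n\,|Y^i-\tilde Y^i|$.*

*Proof.* (i) An *attempt* runs from $z_i$ to the next return or exit, and lasts at most $m+1$ periods. Under $\rho^i$ it ends in an exit with probability at most $\bar\pi^m$. Inside this lock, both $V$ and $U^j$ for $j\ne i$ are computed using $\rho^i$, and an exit is worth at most one. So both are at most $\sum_{k\ge0}\delta^k\bar\pi^m=\bar\pi^m/\ell\le\eta$ at $z_i$.

For the owner, treat the $\Pi_g$ as terminal payoffs and let $g^*$ attain $\Pi^*$. Consider the following plan for the periods in which she may override $\rho^i$: pick $g^*$ at $z_i$, advance along $g^*$, and return from every other goal. Each attempt exits at $g^*$ with probability at least $\omega^{m+1}$, and elsewhere with probability at most $\bar\pi^m$. The expected number of attempts is at most $\omega^{-m-1}$. Each period of delay costs at most $\ell$. Therefore

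$$U^i(z_i)\ge\Pi^*-\omega^{-m-1}\big((m+1)\ell+\bar\pi^m\big).$$

Since $\bar\pi^m\le\ell$, it follows that

$$\delta U^i(z_i)\ge\Pi^*-\Delta+\ell\ge1-\eta.\tag{8}$$

(ii) The largest value $\bar U$ of $U^i$ in the lock satisfies $\bar U\le\max\{\delta\bar U,\Pi^*\}$, so $\bar U\le\Pi^*$. Thus action $1$ is worth at most $\Pi^*$, and at $(g,m)$ it is worth $\Pi_g$. Action $0$ is worth $\delta U^i(z_i)$. The first two bounds follow from (8).

If $\Pi_g\le\Pi^*-\Delta$, then $d_{(g,m)}\le-\ell$. Whenever $d_{(g,k+1)}\le0$, we have $U^i(g,k+1)\le\delta U^i(z_i)$, and hence $d_{(g,k)}\le-\ell\delta U^i(z_i)\le-\ell/2$. Backward induction gives the claim.

(iii) For a clock state $s'$ and an agent $j$ who does not own it, let

$$J_a=\sum_{s''}w(s''\mid s',a)\,U^j(s''),\qquad a\in\{0,1\}.$$

By (i), the tokens on action $1$ are worth $c$ to her, up to an error of $\eta/2\le c/4$. The watching weights contribute at most $c/4$ to $|J_1-J_0|$. So

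$$J_1-J_0\in[c/2,\,3c/2],\qquad U^j(s')=J_0+p_{s'}(J_1-J_0).\tag{9}$$

Consequently $U^j(s')-U^j(s'[\theta])=(p_{s'}-\theta)(J_1-J_0)$. Apply this to the owner of $s$, who never owns $s'$, and multiply by $c/4$. The only other contribution to $d_s$ comes from the tokens at $s$, which she values at no more than $\eta/2$.

(iv) Apply (9) to state $s$ and agent $i$ at both profiles:

$$(p_s-\tilde p_s)(J_1-J_0)=U^i(s)-\tilde U^i(s)-(1-\tilde p_s)(J_0-\tilde J_0)-\tilde p_s(J_1-\tilde J_1).$$

All nonabsorbing successors of $s$ lie in $\mathcal C$, so the right side is at most $2|Y^i-\tilde Y^i|$ in absolute value. Finally, $J_1-J_0\ge1/(4n)$. □

**The learning path.** Form $H$ by mixing every transition of $H_0$ with the uniform distribution, and scaling rewards down slightly so that values remain in $[0,1]$. Make the perturbation so small that $Q^i,U^i,V$ change by at most $\ell/16$, uniformly in $\rho$.

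Interpolate the policies linearly in a continuous time $\tau\ge0$, with period $t\ge t_0$ lasting $\alpha_t$. Hold the batch critic constant within each period. By Lemma 1 and the Lipschitz continuity of $Q^i$, the following event has probability tending to one as $t_0\to\infty$: at every $\tau$, every batch critic is within $\ell/8$ of $Q^i(\cdot\,;\rho(\tau))$. We work on this event, and the rest of the proof is deterministic.

Estimated advantages satisfy $|\hat d_s-d_s|\le\ell/4$. At a two-action state, Assumption 3 gives, for almost every $\tau$,

$$
\begin{aligned}
|\dot p_s|&\le\lambda|\hat d_s|^\gamma,\\
\dot p_s&\ge(1-p_s)^{\gamma+1}|\hat d_s|^\gamma/\lambda&&\text{if }\hat d_s>0,\\
\dot p_s&\le-p_s^{\gamma+1}|\hat d_s|^\gamma/\lambda&&\text{if }\hat d_s<0.
\end{aligned}\tag{10}
$$

These bounds hold throughout each period, because the probability of the action with the lower estimate only falls during the period.

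The initial products in the definition of a closed profile are at most $\pi^m$. Let $\bar\tau\le\infty$ be the first time one of them reaches $\bar\pi^m$. In the next two lemmas, all time intervals are cut off at $\bar\tau$.

Up to $\bar\tau$, Lemma 2(iii) holds for $\hat d_s$ with error at most $\eta$. Suppose $s$ watches $s'$ at level $\theta$, and let $x\ge\min\{\xi,\xi'\}$, so that $\eta\le bx/2$. Then (10) implies:

- **(P1)** $|\dot p_s|\le\lambda$.
- **(P2)** If $p_{s'}\ge\theta+x$, then $\dot p_s\ge\psi(x,1-p_s)$. If $p_{s'}\le\theta-x$, then $\dot p_s\le-\psi(x,p_s)$.
- **(P3)** If $|p_{s'}-\theta|\le x$, then $|\dot p_s|\le\lambda(4bx)^\gamma$.

For the reverse watch, the two hypotheses in (P2) are interchanged.

For ring states put $x_k=p_k-2h$, and extend this to all integers $k$ by $x_{k+N}=-x_k$. The sign convention absorbs the reverse watch. If $x_k\le h$, the action whose probability falls when $x_k$ rises has probability at least $h$. So (P2) gives, for every integer $k$,

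$$x_{k-1}\ge\xi\quad\Longrightarrow\quad\dot x_k\ge0,\ \text{ and }\ \dot x_k\ge v\ \text{ whenever }x_k\le h.\tag{11}$$

**Lemma 3.** *There are times $0=\tau_N<\tau_{N+1}<\cdots$, at least $2T$ apart, with the following property. On $[\tau_k,\tau_{k+1}]$ we have $x_j\ge\xi$ for $k+2-N\le j\le k$, while $x_{k+1}$ rises at speed at least $v$ and reaches $\xi$ at $\tau_{k+1}$.*

*Proof.* We show by induction that at $\tau_k$,

$$x_{k+1-N}\ge h/2,\qquad x_j\ge\min\{h,\ \xi+2Tv(k-j)\}\quad\text{for }k+2-N\le j\le k.\tag{12}$$

This holds for $k=N$, since initially $x_1,\dots,x_N\ge h$.

Assume (12). By the choice of $N$, $x_{k+2-N}\ge h$ at $\tau_k$. Run the path until either $x_{k+1}$ rises to $\xi$ or $x_{k+2-N}$ falls to $\xi$. Until then, (11) shows successively that $x_{k+3-N},\dots,x_k$ are nondecreasing and at least $\xi$, and that $\dot x_{k+1}\ge v$.

The variable $x_{k+2-N}$ is driven by $x_{k+1-N}=-x_{k+1}$. It is nondecreasing while $x_{k+1}\le-\xi$. The time spent with $|x_{k+1}|\le\xi$ is at most $2\xi/v$. By (P3), its total loss is at most

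$$\frac{2\xi}{v}\,\lambda(4b\xi)^\gamma=2\xi\,8^\gamma\lambda^2h^{-\gamma-1}=\frac h2 .$$

It therefore stays at least $h/2>\xi$. So the run ends when $x_{k+1}=\xi$, which defines $\tau_{k+1}$.

Since $x_{k+1}$ started at or below $-h/2$, (P1) gives $\tau_{k+1}-\tau_k\ge2T$. By (11), each of $x_{k+3-N},\dots,x_k$ either gains $2Tv$ or ends at or above $h$. This proves (12) for $k+1$. □

The ring alone may leave an agent's environment at rest while her own ring state moves, and she might finish her task during such a pause. The followers remove these pauses.

**Lemma 4.** *For every $\tau\ge0$, each of agents 1 and 2 owns a clock state whose probability is monotone, with speed at least $\sigma$, on $[\tau,\tau+T_0]$.*

*Proof.* Let $\tau\in[\tau_k,\tau_{k+1}]$. During $[\tau_{k+1},\tau_{k+1}+2T]$ we have $x_k\ge\xi$ by Lemma 3, and $x_{k+1}\le\xi+h/2\le h$ by (P1). Hence

$$\dot x_{k+1}\ge v\quad\text{on }[\tau_k,\ \tau_{k+1}+2T].\tag{13}$$

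This settles the claim for the owner of $x_{k+1}$. Consider the other of the two agents.

*Case 1: $\tau\le\tau_k+T$.* If $k>N$, use $x_k$ and (13) for the preceding index. If $k=N$, use the follower of ring state $1$ at level $0$. On $[0,2T]$, (P1) keeps both $p_1$ and the follower's probability in $[h,1-h]$. By (P2), the latter rises at speed at least $v$.

*Case 2: $\tau>\tau_k+T$.* Let $p$ be the probability at the ring state underlying $x_{k+1}$. By (13), it is monotone with speed at least $v$ on $[\tau-T,\tau+T]$. Suppose it increases; the other case is symmetric. Since $p(\tau)-p(\tau-T_0)\ge3\xi'$, some follower of this state has a level

$$\theta\in[\,p(\tau-T_0)+\xi',\ p(\tau)-\xi'\,].$$

Let $y$ be its probability of action $1$. By (P2), $y$ is nonincreasing on $[\tau-T,\tau-T_0]$. On $[\tau-T,\tau-T/2]$ we have $p\le\theta-vT/4$, so $y$ falls at speed at least $\psi(vT/4,\tfrac12)$ whenever $y\ge\tfrac12$. Thus $y(\tau-T_0)\le1-r$.

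By (P1), $y\le1-r/2$ on $[\tau-T_0,\tau+T_0]$. On $[\tau,\tau+T_0]$ we have $p\ge\theta+\xi'$, so $\dot y\ge\psi(\xi',r/2)\ge\sigma$. □

**Lemma 5.** *If $\delta$ is close enough to one, then $\bar\tau=\infty$.*

*Proof.* Fix an agent $i$ and a goal $g$ of her lock. Call a time $\tau\le\bar\tau$ *live* if $\Pi_g>\Pi^*-\Delta$. By (7), at a live time

$$|Y^i-g|^2\le(1+4M/\eta)\Delta .$$

Divide time into blocks of length $T_0$. By Lemma 4, in each block the probability at some clock state not owned by $i$ moves monotonically at speed at least $\sigma$. By Lemma 2(iv), any two live times in one block are therefore at most $C_0\sqrt\Delta$ apart, where

$$C_0=16n\sqrt{1+4M/\eta}\,/\sigma$$

does not depend on $\delta$.

Let $p=p_{(g,k)}$ for any $k$. By Lemma 2(ii), the estimated advantage of action $1$ is always at most $\Delta$, and it is at most $-\ell/4$ at times that are not live. By (10), the total increase of $p$ in a block is at most

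$$E=\lambda C_0\Delta^{\gamma+1/2}.$$

By (6), for $\delta$ close enough to one,

$$C_0\sqrt\Delta\le\frac{T_0}2,\qquad E\le\frac{T_0}{2\lambda}\,\pi^{\gamma+1}\Big(\frac\ell4\Big)^\gamma,\qquad \pi+2E<\bar\pi .$$

Consider a complete block before $\bar\tau$. If $p\le\pi$ at some time in the block, then $p\le\pi+E$ at its end. Otherwise $p>\pi$ throughout. Then by (10) the decrease at times that are not live is at least $E$, so $p$ ends no higher than it began.

By induction, $p\le\pi+E$ at the start of every block. Hence $p\le\pi+2E<\bar\pi$ up to and including $\bar\tau$. This holds for every $i,g,k$, so no product can reach $\bar\pi^m$ at a finite time. □

**Completion of the proof.** The profile is closed at all times, so Lemma 2(i) always applies. This gives (b) in $H_0$ with $\eta$ in place of $\varepsilon$.

On $S_G$, agent $i$'s equations (1) in $H_0$ are her equations in $G$, with $u^i$ replaced by

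$$u^0+\sum_{j\ge1}(u^j-u^0)\,U^i(z_j).$$

By (2) and Lemma 2(i), this differs from $u^i$ by at most $\eta(1-\beta)/2$. The equations form a $\beta$-contraction, so $|Q^i-Q^i_G|\le\eta/2$ on $S_G$. The same argument, using $V(z_j)\le\eta$, gives $|V-V^0_G|\le\eta/2$.

At $s_0$, by (8), moving to $z_1$ has advantage at least $\varepsilon/2-\eta$ over the safe action. Its estimated advantage is at least $\varepsilon/4$. Since $\sum\alpha_t=\infty$, (10) sends the probability of the safe action to zero. Hence $\limsup_tV(s_0;\rho_t)\le\eta$.

Passing from $H_0$ to $H$, or from population critics to batch critics, changes these bounds and the value of the safe action by at most $\ell/8$. Since $\ell\le\eta\le\varepsilon/8$, statements (a)–(c) follow. ∎

### A.4. Proof of Corollary 1

Actor (3) satisfies Assumption 3 with $\gamma=0$ and $\lambda=1$.

For (4), drop the indices $i,s$. Projection has the form $\rho_{t+1}(a)=(\rho_t(a)+\alpha_t\hat Q_t(a)-\mu)^+$, where $\mu$ lies between $\alpha_t\min\hat Q_t$ and $\alpha_t\max\hat Q_t$. So each coordinate moves by at most $\alpha_t\hat D$. Moreover, $\rho_{t+1}$ maximizes

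$$(x-\rho_t)\cdot\hat Q_t-\frac{|x-\rho_t|^2}{2\alpha_t}$$

over the simplex. For large $t$ we may take $x=\rho_t+\tfrac12\alpha_t\hat R\,(b_t-\rho_t)$. Since $|b_t-\rho_t|^2\le2$, this gives $(\rho_{t+1}-\rho_t)\cdot\hat Q_t\ge\alpha_t\hat R^2/4$. Thus Assumption 3 holds with $\gamma=1$ and $\lambda=4$ once $t_0$ is large.

Proposition 1 now shows that (ii) implies (i). If $\omega>0$, Theorem 1(b) and continuity show that, with probability near one, no limit point of $\rho_t$ in $H$ is an equilibrium. ∎

### A.5. Proof of Theorem 2

Use the game of A.3 with $(\gamma,\lambda)=(1,2)$. Lemma 1 still applies, because steps are $O(\alpha_t)$, and Lemma 2 does not involve the actors. Interpolate linearly in log-odds. At a two-action state the log-odds then have derivative $\hat d_s$, and $\dot p_s=p_s(1-p_s)\hat d_s$. Below, the positive constants $C,c_1,c_2$ do not depend on $\delta$, and times are again cut off at $\bar\tau$.

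Properties (P1) and (P3) hold, as does the sign statement in (11). The speed bound in (11) holds when $|x_k|\le h$, since there $p(1-p)\ge h/2$. The induction in Lemma 3 needs the speed bound only in this range, except to ensure that each run ends. That still happens, because the log-odds underlying $x_{k+1}$ move at speed at least $b\xi/2$. So Lemma 3 holds, except that $x_{k+1}$ may rise more slowly than $v$ while it is below $-h$.

Set $\tau_j=0$ for $j\le N$. The log-odds underlying $x_{k+1}$ are bounded by $C$ in absolute value at time $\tau_{k+1-N}$, and they move at speed at most one. Therefore

$$\tau_{k+1}-\tau_k\le C\,(1+\tau_k-\tau_{k+1-N}).$$

Iterating this, and using that the $\tau_k$ are at least $2T$ apart, gives

$$\tau_{3N}\le C,\qquad \tau_{j+2N}-\tau_j\le C\,(\tau_{j+N-1}-\tau_j)\quad\text{for all }j\ge N.$$

By Lemma 3, $x_j\ge\xi$ on $[\tau_j,\tau_{j+N-1}]$, and $x_{j+2N}=x_j$. So for every $j$, the time in $[0,\tau]$ at which $x_j\ge\xi$ is at least $c_1\tau-C$. Replacing $j$ by $j+N$ gives the same bound for $x_j\le-\xi$.

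Fix an agent $i$, a goal $g$ of her lock, and a ring state $j$ that she does not own. By Lemma 2(iv), the values of $Y^i$ at a time with $x_j\ge\xi$ and at a time with $x_j\le-\xi$ are at least $\xi/(4n)$ apart. So $|Y^i-g|\ge\xi/(8n)$ throughout one of these two sets of times. On that set, (7) and Lemma 2(ii) give $\hat d_{(g,m)}\le-c_2$ when $\delta$ is close to one.

At all times $\hat d_{(g,k)}\le\Delta$, so $\log p_{(g,k)}$ grows at rate at most $\Delta$. Use this for $k<m$, and bound $\log p_{(g,m)}$ by the log-odds at $(g,m)$. For $\tau\le\bar\tau$ we obtain

$$\sum_{k=1}^m\log p_{(g,k)}(\tau)\le m\log\pi+C+(m\Delta-c_1c_2)\,\tau .$$

As $\delta\to1$, we have $m\Delta\to0$ by (6), and $m\to\infty$. The right side is then strictly below $m\log\bar\pi$ for all $\tau$. Hence $\bar\tau=\infty$.

The completion of the proof in A.3 applies unchanged, except at $s_0$. There the log-odds of the safe action start at a finite value and fall at rate at least $\varepsilon/4$, so its probability again tends to zero. ∎
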